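# The Price of Dimension in Parametric Bandit Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-confidence single-linkage clustering of $M$ bandit arms with $d$-dimensional parameters. The arms belong to the class introduced for this problem by Chandran, Reddy and Bhashyam, in which log-likelihoods are $\sigma^2$-strongly concave. We show that the minimax sample complexity over this class, at cluster gap $\Delta$ and error probability $\delta$, has order
$$M\Big(d+\frac{d+\log(M/\delta)}{\sigma^2\Delta^2}\Big).$$
The main result is the lower bound. It shows that about $d$ samples per arm can be necessary however far apart the clusters are, whereas one sample per arm is then enough for Gaussian arms. The hard family is a secret-sharing scheme with a concave log-likelihood. In the large-gap limit, with many arms and small $\delta$, our bounds agree within a factor of two. We also show that a nearly linear dependence on $d$ is forced by arms that return independent Poisson counts.

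## I. Introduction

In Bandit Clustering (BC), a learner pulls one arm per round and must recover a partition of the arms. In the fixed-confidence setting, it may err with probability at most $\delta$ and pays for the expected number of pulls. The works [3], [4], [8] treat clusters whose arms share a mean or a distribution. Unequal means inside a cluster are allowed in [5] for two clusters on the line, and in [2] for single linkage in any dimension. Chandran, Reddy and Bhashyam [1], building on the scalar model of [6], extend the single-linkage problem to vector-parametric families with strongly concave log-likelihood. Their algorithm, EBC, is analyzed as $\delta\to0$, which is also the regime of the general theory in [7]. This limit hides the other terms of the EBC stopping threshold, which grow linearly in $Md$ and depend on the Fisher information and on the volume of the parameter space.

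There are good reasons to expect that the factor $d$ can be reduced. The closest non-asymptotic lower bound that we know is that of Thuot et al. [4]. For sub-Gaussian arms with variance proxy $\sigma^{-2}$ and equal means inside each of $K$ clusters, it has order
$$M+\frac{M\log(M/\delta)+\sqrt{dKM\log(M/\delta)}}{\sigma^2\Delta^2}.$$
For Gaussian arms, a factor $\sqrt d$ is enough under single linkage as well (Remark 2). Strong concavity makes every KL divergence at least as large as its Gaussian counterpart. Moreover, under any log-concave prior, each coordinate has posterior variance at most $1/(n\sigma^2)$ after $n$ samples, in every dimension [9]. We show that the factor $d$ is nevertheless necessary.

Our contributions are the following. 1) We prove a lower bound of essentially $d/(1-e^{-\sigma^2\Delta^2/8})$ pulls per arm, on instances whose clusters are determined by one known coordinate. 2) We prove a lower bound of order $d/(\sigma^2\Delta^2\log d)$ pulls per arm for vectors of independent Poisson counts. 3) We show that the first bound has the right order, through an algorithm whose guarantee involves neither the Fisher information nor the volume.

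The theorems and lemmas are proved in the technical appendix.

## II. Problem Setup

There are $M$ arms and a known number $K$ of clusters, with $M>K\ge2$. Arm $m$ produces i.i.d. samples from $P_m(\cdot\mid\theta_m)$. The families $P_m$ and the compact convex parameter space $\Theta\subset\mathbb R^d$ are known. The instance $\boldsymbol\theta=[\theta_1,\dots,\theta_M]\in\Theta^M$ is unknown. We call the model *admissible* if every arm satisfies the assumptions of [1].

1. The function $\rho\mapsto\log P_m(x\mid\rho)$ is twice differentiable and concave.
2. The score has a finite third moment at the true parameter.
3. The Fisher information $\mathcal I_m(\rho)=\mathbb E_\rho[\lambda_{\max}(-\nabla^2_\rho\log P_m(X\mid\rho))]$ is finite.
4. For all $x$ and $\rho$, we have $-\nabla_\rho^2\log P_m(x\mid\rho)\succeq\sigma^2I$.
5. The KL divergence is uniformly continuous on $\Theta\times\Theta$.

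For a partition of the arms into $K$ groups, let $d_{\rm inter}$ be the least Euclidean distance between parameters in different groups. Let $d_{\rm intra}$ be the least $r$ for which links of length at most $r$ connect every group. A partition with $d_{\rm intra}<d_{\rm inter}$ is the output $\mathcal C(\boldsymbol\theta)$ of single linkage (SLINK). The *gap* $\Delta(\boldsymbol\theta)$ is $d_{\rm inter}-d_{\rm intra}$ for the SLINK partition. The triangle inequality gives the following stability property.

**(S)** If $\Delta(\boldsymbol\theta)>4r$ and every parameter moves by at most $r$, then the clustering is unchanged and the gap decreases by at most $4r$.

Let $\tau$ be the stopping time of an algorithm, and let $N_m$ be its total number of pulls of arm $m$.

**Definition 1.** An algorithm is *$\delta$-PC* if, on every instance with positive gap, it stops almost surely and declares $\mathcal C(\boldsymbol\theta)$ with probability at least $1-\delta$.

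For fixed $M,K,d,\sigma$, the minimax sample complexity is
$$\mathcal T(\Delta,\delta)=\sup_{\text{admissible models}}\ \inf_{\delta\text{-PC algorithms}}\ \sup_{\boldsymbol\theta:\,\Delta(\boldsymbol\theta)\ge\Delta}\mathbb E_{\boldsymbol\theta}[\tau].$$
The algorithm may thus depend on the model and on $\Delta$. Each of our lower bounds uses the same family for all arms, and requires correctness only on instances with gap at least $\Delta$. The letters $c,c',C$ denote positive absolute constants.

## III. Lower Bounds

Our main result holds for every dimension and every gap.

**Theorem 1.** For all $d\ge1$, $\sigma,\Delta>0$ and $\delta\in(0,1/2)$,
$$\mathcal T(\Delta,\delta)\ \ge\ \frac{(1-2\delta)(M-K)\,d}{1-e^{-\sigma^2\Delta^2/8}}\ \ge\ (1-2\delta)(M-K)\,d\,\max\Big\{1,\frac8{\sigma^2\Delta^2}\Big\}.$$

We prove Theorem 1 with arms that return either a blank or a random hyperplane through their parameter. As in the secret-sharing schemes of Blakley [10] and Shamir [11], $d-1$ hyperplanes say almost nothing about the first coordinate.

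The obstacle is Assumption 4. If an outcome is equally likely at two parameters at distance $\Delta$, it must be $e^{\sigma^2\Delta^2/8}$ times more likely at their midpoint, where probabilities must still sum to one. We therefore need an arrangement in which many hyperplanes pass through points on two parallel walls, but few pass through any point between the walls.

**Lemma 1.** Let $d\ge1$ and $\gamma\in(0,1)$. There are finitely many closed convex polyhedra $H_z\subset[0,1]\times\mathbb R^{d-1}$, weights $\omega_z>0$, and finite nonempty sets $A_b\subset\{b\}\times\mathbb R^{d-1}$ for $b=0,1$, such that the depth $D(x)=\sum_z\omega_z\mathbf 1\{x\in H_z\}$ has the following properties.

- (a) $D\le1$ everywhere, and $D=1$ on $A_0\cup A_1$.
- (b) $D\le\gamma$ on $(0,1)\times\mathbb R^{d-1}$.
- (c) Draw $x$ uniformly from $A_b$. Then draw $d-1$ independent labels, each equal to $z$ with probability $\omega_z\mathbf 1\{x\in H_z\}$. The laws of the label sequence for $b=0$ and $b=1$ are within $\gamma$ in total variation.

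We prove Lemma 1 by embedding the same rational lattice into the two walls in two incommensurable ways. The next lemma turns an arrangement into a smooth model.

**Lemma 2.** Let $H_z$ be finitely many closed convex polyhedra, and let $w_z>0$. Put $\underline q_z(\rho)=w_ze^{-\sigma^2\|\rho\|^2/2}\mathbf 1\{\rho\in H_z\}$. If $\sum_z\underline q_z<1$ on $\Theta$, then there is an admissible family in which each label $z$ is an outcome with probability at least $\underline q_z(\rho)$.

To pass from one arm to $M$ arms, we fix the parameters of $K$ *anchor* arms and call the other $M-K$ arms *free*.

**Lemma 3.** Let $\pi_0,\pi_1$ be finitely supported priors on $\Theta$, and let $\mathbf c$ be a clustering. Suppose that:

- whenever all free arms lie in the support of $\pi_0$, the gap is at least $\Delta$ and the clustering is $\mathbf c$;
- if one of them is moved to the support of $\pi_1$, the gap is at least $\Delta$ and the clustering is not $\mathbf c$.

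Let $Y$ be an initial segment of an arm's sample sequence, whose length $J$ may depend on that sequence. Suppose that the laws of $Y$ under the two priors are within $\epsilon$ in total variation. If the free arms are drawn independently from $\pi_0$, then every $\delta$-PC algorithm satisfies $\mathbb P[N_m>J_m]\ge1-2\delta-\epsilon$ for every free arm $m$.

**Remark 1.** The asymptotic lower bound in [1] is $T^*(\boldsymbol\theta)\log(1/\delta)$. Here $1/T^*=\max_w\inf_{\boldsymbol\lambda}\sum_mw_mD_{\rm KL}(\theta_m,\lambda_m)$, where $w$ ranges over probability vectors and $\boldsymbol\lambda$ over instances with another clustering. Assumption 4 gives $D_{\rm KL}(\rho,\rho')\ge\sigma^2\|\rho-\rho'\|^2/2$. Uniform weights and (S) then give $T^*\le32M/(\sigma^2\Delta^2)$. For $M\ge2K$ and $\delta\le1/4$, the hard instances of Theorem 1 therefore cost $\Omega(d\,T^*)$ pulls. On them, the asymptotic rate cannot be approached until $\log(1/\delta)$ has order $d$.

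The family behind Theorem 1 is specially built and has a very large Fisher information. The next result shows that the term $d/(\sigma^2\Delta^2)$ survives, up to a logarithm, in a standard exponential family.

**Theorem 2.** Let $d\ge C$, $\delta\le1/4$ and $\sigma>0$. Let an arm with parameter $\rho$ return $d$ independent Poisson counts with means $e^{\rho_1},\dots,e^{\rho_d}$. There is a cube $\Theta$ on which this model is admissible and the following holds with $\Delta=c\sqrt d$. Every $\delta$-PC algorithm has
$$\mathbb E_{\boldsymbol\theta}[\tau]\ \ge\ c'\,\frac{(M-K)\,d}{\sigma^2\Delta^2\log d}$$
on some instance with gap at least $\Delta$.

Since $\sigma$ is arbitrary, Theorem 2 covers every value of $\sigma\Delta$. We prove it from Lemma 3 and the moment-matching method of [12], in the Poisson form used by Wu and Yang [13].

**Remark 2.** Gaussian arms $\mathcal N(\theta_m,\sigma^{-2}I)$ are much easier. Pull each arm $n$ times, and put $s^2=2/(n\sigma^2)$ and $L=\log(4M^2/\delta)$. The difference of two empirical means is $V=\mu+sg$, with $g$ standard normal. With probability at least $1-\delta$, all pairs satisfy $|\langle\mu,g\rangle|\le\|\mu\|\sqrt{2L}$ and $|\|g\|^2-d|\le2\sqrt{dL}+2L$ [20]. The estimate $(\|V\|^2-ds^2)_+^{1/2}$ is then within $2s\sqrt{2L}+s(2\sqrt{dL}+2L)^{1/2}$ of $\|\mu\|$. Hence SLINK on these estimates is correct at gap $\Delta$ with
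$$n=\big\lceil C(\sqrt{dL}+L)/(\sigma^2\Delta^2)\big\rceil.$$

The remaining term of the minimax rate comes from Gaussian arms. Its order is known from [4], and we prove it only to keep the paper self-contained.

**Lemma 4.** For $\delta\le1/20$, we have $\displaystyle\mathcal T(\Delta,\delta)\ge\frac{M-K}{3\sigma^2\Delta^2}\log\frac{M-K}\delta$.

## IV. Tournament Bandit Clustering (TBC) and Its Performance Analysis

TBC serves to show that the lower bounds are tight, and we make no claim about its running time. It compares parameters by majority votes over blocks of samples, an idea taken from median-of-means tournaments [14], [15]. Majorities of block likelihood tests also appear in [16].

**Estimator:** Given a radius $r$ and a level $\alpha\in(0,1)$, put
$$s=\frac{\sigma^2r^2}9,\qquad b=\Big\lceil\frac5s\Big\rceil,\qquad q=\Big\lceil\frac{7d+2\log(1/\alpha)}{bs}\Big\rceil,\qquad h=d-1+q.$$
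Draw $2h-1$ blocks of $b$ samples from the arm, and let $L_j$ be the log-likelihood of block $j$. Call $\rho\in\Theta$ a *winner* if, for each $\rho'\in\Theta$ with $\|\rho'-\rho\|>r$, at least $h$ blocks have $L_j(\rho)\ge L_j(\rho')$. The winners form a compact set. The procedure $\mathrm{Est}(r,\alpha)$ returns its lexicographic minimum, or a fixed point of $\Theta$ if there is no winner.

**Lemma 5.** Under Assumptions 1 and 4, $\mathrm{Est}(r,\alpha)$ is within $r$ of the true parameter with probability at least $1-\alpha$. It uses at most
$$2d-1+\frac{36\,(6d+\log(1/\alpha))}{\sigma^2r^2}$$
samples.

We prove Lemma 5 by replacing a union bound over parameters with one over sets of $d-1$ blocks. This use of Helly's theorem follows the standard proof of the fractional Helly theorem [17, Sec. 8.1] and the analysis of scenario optimization [18].

**Algorithm 1 (TBC).** The inputs are $\delta$, $K$ and a target gap $\Delta$. In phase $i=0,1,2,\dots$, put $r_i=2^{-i}\Delta/9$ and $\delta_i=8^{-i}\delta/2$.

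- **Sampling:** Run $\mathrm{Est}(r_i,\delta_i/M)$ on each arm with fresh samples, obtaining $\hat{\boldsymbol\theta}$.
- **Stopping:** Stop if $\Delta(\hat{\boldsymbol\theta})>4r_i$.
- **Declaration:** On stopping, output $\mathcal C(\hat{\boldsymbol\theta})$.

**Theorem 3.** Under Assumptions 1 and 4, TBC is $\delta$-PC for any target gap $\Delta$. On every instance with gap at least $\Delta$,
$$\mathbb E_{\boldsymbol\theta}[\tau]\le(1+\delta)M(2d-1)+CM\,\frac{d+\log(M/\delta)}{\sigma^2\Delta^2}.$$

Theorem 1, Lemma 4 and Theorem 3 together give the minimax rate.

**Corollary 1.** For $M\ge2K$, $\delta\le1/20$ and all $d,\sigma,\Delta$, up to absolute constant factors,
$$\mathcal T(\Delta,\delta)\asymp M\Big(d+\frac{d+\log(M/\delta)}{\sigma^2\Delta^2}\Big).$$
Moreover, $(1-2\delta)(M-K)d\le\lim_{\Delta\to\infty}\mathcal T(\Delta,\delta)\le(1+\delta)M(2d-1)$.

**Remark 3.** EBC cannot supply the upper bound, because as written it is not $\delta$-PC on the whole class. Take $d=1$, $M=3$, $K=2$, $\Theta=[-10,10]$ and $\boldsymbol\theta=[0,1,5]$. As in Cox's two-instrument example [21], a pull reveals a fair coin and returns a draw from $\mathcal N(\theta_m,1)$ or $\mathcal N(\theta_m,1/\kappa)$ accordingly, where $\kappa\ge1$. Then $\mathcal I=(1+\kappa)/2$ and $D_{\rm KL}(\rho,\rho')=\mathcal I(\rho-\rho')^2/2$.

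EBC first pulls each arm once. With a probability $p_0>0$ that does not depend on $\kappa$, all three draws have unit variance and lie within $0.1$ of $[0,4,5]$. The estimate then has the wrong clustering and a gap above $2$. By (S), the statistic in Line 14 of [1, Algorithm 1] is at least $\mathcal I/8$. The threshold, with its tuning parameter $\epsilon$, is $\frac32\mathcal I\epsilon^2+\frac32\log\mathcal I+\log(1/\delta)+O_\epsilon(1)$. So for any $\delta$ and any $\epsilon\le0.1$, EBC errs with probability at least $p_0$ once $\kappa$ is large.

## V. Conclusion

We determined the minimax sample complexity of single-linkage BC, up to constant factors, over the parametric class of [1]. The Fisher information and the volume can be removed from the guarantee, but the linear dependence on $Md$ cannot. Two questions remain open. The first is where the large-gap cost per arm lies between $d$ and $2d-1$. The second is whether some exponential family satisfies Theorem 2 without the factor $\log d$.

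---

# Technical Appendix

## Appendix A. Proof of Theorem 1

We use Lemmas 1–3, which are proved in Appendices B–D. The proof has three steps.

1. We build an admissible family from the arrangement.
2. We show that an arm's cluster stays hidden until its $d$-th hyperplane.
3. We count the pulls needed to see that many hyperplanes.

**Step 1.** Fix $n\in\mathbb N$ and $\gamma\in(0,1/2)$. Put
$$\eta=\sqrt{2\gamma}/\sigma,\qquad \ell=\Delta+\eta,\qquad a=\sigma^2\ell^2/8,\qquad p=1-e^{-a}.$$
Apply Lemma 1 with $\gamma e^{-a}$ in place of $\gamma$. Transport the arrangement by the map $(u,y)\mapsto((u-\frac12)\ell,\zeta y)$, keeping the notation $H_z,A_b,D$. Choose $\zeta>0$ so small that $A_0$ is within $\eta$ of $-\frac\ell2e_1$ and $A_1$ is within $\eta$ of $\frac\ell2e_1$. Let $\Theta$ be the closed ball of radius $K\ell$ about the origin.

Call the labels of the arrangement *shares*, and give them weights $w_z=(1-\gamma)pe^a\omega_z$. Add one *blank* label, with polyhedron $\mathbb R^d$ and weight $1-\gamma$. The sum in Lemma 2 equals
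$$(1-\gamma)\,e^{-\sigma^2\|\rho\|^2/2}\,\big(1+pe^aD(\rho)\big).$$
If $|\rho_1|\ge\ell/2$, property (a) bounds this by $(1-\gamma)(e^{-a}+p)=1-\gamma$. If $|\rho_1|<\ell/2$, property (b) bounds it by $(1-\gamma)(1+\gamma)<1$. Lemma 2 therefore gives an admissible family $P_\rho$, which we use for every arm.

**Step 2.** For $\rho\in A_0\cup A_1$, let $Q_\rho$ be the law that gives probability $1-p$ to the blank and probability $p\,\omega_z\mathbf 1\{\rho\in H_z\}$ to share $z$. Since $\|\rho\|^2\le\ell^2/4+\eta^2$, we have $P_\rho\ge(1-\gamma)e^{-\gamma}Q_\rho\ge(1-2\gamma)Q_\rho$. Hence
$$d_{\rm TV}(P_\rho,Q_\rho)\le2\gamma,\qquad P_\rho[\text{the outcome is a share}]\le p+2\gamma.\tag{1}$$

Let $\pi_b$ be uniform on $A_b$. Let $S$ be the position of the $d$-th share in an arm's sample sequence. Put $J=\min\{n,S-1\}$, and let $Y$ consist of the first $J$ samples.

Under $Q_\rho$, the positions of the shares are independent of their labels and have a law that does not depend on $\rho$. Also, $Y$ contains at most $d-1$ shares. By (c), the two mixture laws of $Y$ under $Q$ are within $\gamma$ in total variation. Since $Y$ is a function of the first $n$ samples, (1) shows that passing from $Q$ to $P$ changes each of these laws by at most $2n\gamma$. Thus they are within $\epsilon=(4n+1)\gamma$ under $P$.

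**Step 3.** Place the anchors at $(k-\frac32)\ell e_1$ for $k\in[K]$. A free arm in $A_0$ joins the first anchor, and a free arm in $A_1$ joins the second. In every case $d_{\rm intra}\le\eta$ and $d_{\rm inter}\ge\ell$, so the gap is at least $\Delta$. Lemma 3 applies.

If $N_m>J_m$, then either $N_m>n$ or the algorithm sees at least $d$ shares from arm $m$. Given the parameters, the event $\{N_m\ge i\}$ is independent of the $i$-th sample of arm $m$. By (1), the expected number of shares seen is therefore at most $(p+2\gamma)\mathbb E[N_m]$. Markov's inequality gives
$$1-2\delta-(4n+1)\gamma\ \le\ \mathbb P[N_m>J_m]\ \le\ \Big(\frac1n+\frac{p+2\gamma}d\Big)\mathbb E[N_m].$$
Sum over the free arms. Some instance in the support of the prior costs at least the average, so
$$\mathcal T(\Delta,\delta)\ge(M-K)\,\frac{1-2\delta-(4n+1)\gamma}{1/n+(p+2\gamma)/d}.$$
Let $\gamma\to0$, so that $p\to1-e^{-\sigma^2\Delta^2/8}$, and then let $n\to\infty$. This proves the first inequality. The second follows from $1-e^{-x}\le\min\{1,x\}$. ∎

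## Appendix B. Proof of Lemma 1

For $d=1$, take $H_0=A_0=\{0\}$ and $H_1=A_1=\{1\}$, with unit weights.

Now let $d\ge2$. Fix an integer $N\ge2d^2/\gamma$, and put $G=\mathbb Q^2$ and $\Xi=[N]^2\subset G$. We identify $f\in G^{d-1}$ with the $G$-valued polynomial $f(s)=\sum_{i=0}^{d-2}f_is^i$. In the same way, we identify $y\in\mathbb R^{d-1}$ with a real polynomial $y(s)$.

**The lattice.** For distinct $s_1,\dots,s_{d-1}\in[N]$ and any $\xi_1,\dots,\xi_{d-1}\in\Xi$, there is a unique $g\in G^{d-1}$ with $g(s_j)=\xi_j$ for all $j$. There are finitely many such interpolants. Let $Q$ be a common denominator of all their coordinates, and put
$$F=Q^{-1}[B]^{2(d-1)}\subset G^{d-1}.$$
Choose $B$ so large that, for every interpolant $g$, the uniform laws on $F$ and $F-g$ are within $\gamma/2$ in total variation. Let $T\subset G$ be the finite set of all $f(s)$ and $f(s)\pm\xi$ with $f\in F$, $s\in[N]$ and $\xi\in\Xi$.

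**The embeddings.** Define $\mathbb Q$-linear maps $G\to\mathbb R$ by
$$\varphi_0(t)=t_1+\sqrt2\,t_2,\qquad\varphi_1(t)=t_1+\beta t_2,\qquad\text{where }\beta\notin\mathbb Q(\sqrt2).$$
Both are injective. Since $T$ is finite, we can take $\beta$ so close to $\sqrt2$ that
$$\varphi_0(w)\varphi_1(w)>0\quad\text{for every nonzero }w\in T-T.\tag{2}$$
Put $A_b=\{(b,\varphi_b(f)):f\in F\}$, where $\varphi_b$ acts on each coefficient.

**The arrangement.** The labels are the triples $z=(s,t,t')\in[N]\times T\times T$ with $t'-t\in\Xi$. Put $\omega_z=N^{-3}$ and
$$H_z=\{(u,y):0\le u\le1,\ y(s)=(1-u)\varphi_0(t)+u\varphi_1(t')\}.$$

*Depth on the walls.* At a point $(0,y)$, each $s$ admits at most one $t$, because $\varphi_0$ is injective. It then admits at most $N^2$ values of $t'$. So $D(0,y)\le1$, and likewise $D(1,y)\le1$. For $f\in F$, the labels whose polyhedra contain $(0,\varphi_0(f))$ and $(1,\varphi_1(f))$ are, respectively,
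$$(s,\ f(s),\ f(s)+\xi)\quad\text{and}\quad(s,\ f(s)-\xi,\ f(s)),\qquad(s,\xi)\in[N]\times\Xi.\tag{3}$$
Hence $D=1$ on $A_0\cup A_1$.

*Depth between the walls.* Fix $(u,y)$ with $0<u<1$, fix $s$, and put $r=u/(1-u)>0$. The solutions $(t,t')\in G^2$ of the equation defining $H_z$, if there are any, form a translate of the $\mathbb Q$-vector space
$$W=\{(t,t'):\varphi_0(t)=-r\varphi_1(t')\}.$$
The projection $(t,t')\mapsto t'$ is injective on $W$. If $\dim W\ge2$, it is onto $G$. Taking $t'=(1,0)$ and $t'=(0,1)$ would then put both $r$ and $r\beta$ in the field $\mathbb Q(\sqrt2)$, contrary to the choice of $\beta$.

So $\dim W\le1$. The differences $t'-t$ of the solutions therefore lie on a line in $\mathbb Q^2$, and a line contains at most $N$ points of $\Xi$.

Two distinct solutions in $T\times T$ cannot have the same difference $t'-t$. Otherwise $(w,w)\in W$ for some nonzero $w\in T-T$, contrary to (2). Each $s$ thus contributes at most $N$ labels, and $D(u,y)\le1/N\le\gamma$. This proves (b) and completes (a).

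*Secrecy.* By (3), the $d-1$ labels are generated from independent uniform pairs $(s_j,\xi_j)$ and an independent uniform $f\in F$. Condition on the pairs, whose law is the same for both values of $b$. The $s_j$ are distinct except with probability at most $d^2/N\le\gamma/2$. When they are distinct, let $g$ be the interpolant of the pairs.

The $j$-th label is $(s_j,t_j,t_j+\xi_j)$, where $t_j=f(s_j)$ if $b=0$, and $t_j=(f-g)(s_j)$ if $b=1$. The laws of $f$ and $f-g$ are within $\gamma/2$ in total variation. This proves (c). ∎

## Appendix C. Proof of Lemma 2

Write $H_z=\{\rho:\langle a_{zi},\rho\rangle\le c_{zi}\text{ for all }i\}$, and put $B_z(\rho)=\sum_i(\langle a_{zi},\rho\rangle-c_{zi})_+^4$. This function is convex and $C^2$, and it vanishes exactly on $H_z$. For $\Lambda>0$, define
$$q_z(\rho)=w_z\exp\big(-\sigma^2\|\rho\|^2/2-\Lambda B_z(\rho)\big).$$
As $\Lambda\to\infty$, $q_z$ decreases pointwise to $\underline q_z$. The compact sets $\{\rho\in\Theta:\sum_zq_z(\rho)\ge1\}$ are nested and have empty intersection, so one of them is empty. Fix such a $\Lambda$. Then $R=1-\sum_zq_z$ is positive and $C^2$ on a neighborhood of $\Theta$.

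Put $\kappa=\sigma^2+\max_\Theta\|\nabla^2\log R\|$. The family outputs label $z$ with probability $q_z(\rho)$. With the remaining probability $R(\rho)$, it outputs a draw from $\mathcal N(\rho,\kappa^{-1}I)$.

The log-likelihood of a label is $\log q_z(\rho)$. That of a vector $x$ is $\log R(\rho)-\kappa\|x-\rho\|^2/2$ plus a constant. Both have Hessian at most $-\sigma^2I$, which gives Assumptions 1 and 4. The Hessians are bounded on $\Theta$, and the score is bounded apart from a Gaussian term, which gives Assumptions 2 and 3. Finally,
$$D_{\rm KL}(\rho,\rho')=\sum_zq_z(\rho)\log\frac{q_z(\rho)}{q_z(\rho')}+R(\rho)\Big(\log\frac{R(\rho)}{R(\rho')}+\frac\kappa2\|\rho-\rho'\|^2\Big)$$
is continuous on the compact set $\Theta\times\Theta$, which gives Assumption 5. ∎

## Appendix D. Proof of Lemma 3

Generate every arm's sample sequence in advance, so that the $i$-th pull of an arm reveals its $i$-th entry. Let $\mathbb P'$ be the law obtained by drawing arm $m$ from $\pi_1$ instead of $\pi_0$. Let $E$ be the event that the algorithm stops with $N_m\le J_m$ and declares $\mathbf c$.

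We can decide $E$ by running the algorithm and aborting if it requests a sample of arm $m$ beyond $Y_m$. So $E$ depends only on $Y_m$, the other sequences and the algorithm's randomness. The last two are independent of $Y_m$ and have the same law under $\mathbb P$ and $\mathbb P'$. Hence $\mathbb P[E]\le\mathbb P'[E]+\epsilon\le\delta+\epsilon$.

Under $\mathbb P$, the algorithm declares $\mathbf c$ with probability at least $1-\delta$. Subtracting gives the claim. ∎

## Appendix E. Proof of Theorem 2

The proof has three steps.

1. We construct two laws for a Poisson mean, with many equal moments but different expected logarithms.
2. We place the anchors so that this difference decides the clustering.
3. We bound the total variation and apply Lemma 3.

**Step 1.** Put $L=\lceil2\log_2d\rceil$ and $X=\{2,3\}\cup\{1^2,2^2,\dots,L^2\}$. For $x\in X$, define
$$w_x=(L!)^2\prod_{x'\in X\setminus\{x\}}(x-x')^{-1}.$$
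These are multiples of the divided-difference weights on $L+2$ nodes. Hence $\sum_xw_xx^k=0$ for $0\le k\le L$.

For $j\in[L]$, we have
$$\prod_{l\in[L]\setminus\{j\}}|j^2-l^2|=\frac{(L-j)!\,(L+j)!}{2j^2}\ge\frac{(L!)^2}{2j^2},\qquad\text{so}\qquad|w_{j^2}|\le\frac{2j^2}{|j^2-2|\,|j^2-3|}\le\frac{16}{j^2}.$$
For $x\in\{2,3\}$, we have $|w_x|=\prod_{l\le L}|1-x/l^2|^{-1}\le C$, and $|w_2|\ge1$. Therefore $W=\frac12\sum_x|w_x|$ lies in $[1,C]$, and $\sum_x|w_x|\log^2x\le C$.

Partial fractions give $\sum_xw_x/(x+s)=(-1)^{L+1}(L!)^2/\prod_x(x+s)$. Combining this with $\log x=\int_0^\infty\big(\frac1{1+s}-\frac1{x+s}\big)ds$ and $\sum_xw_x=0$, we get
$$\Big|\sum_xw_x\log x\Big|=\int_0^\infty\frac{ds}{(2+s)(3+s)\prod_{l\le L}(1+s/l^2)}\ge\frac1{48}.$$
The last step restricts the integral to $[0,1]$ and uses $\prod_{l\ge1}(1+l^{-2})=\sinh(\pi)/\pi<4$.

Dividing the positive and negative parts of $w$ by $W$ gives probability laws $\mu_0,\mu_1$ on $[1,L^2]$ whose first $L$ moments agree. Let $m_b=\mathbb E_{\mu_b}[\log x]\ge0$, and name the laws so that $g=m_1-m_0>0$. Then $g$ is bounded above and below by positive absolute constants, and $\mathbb E_{\mu_b}[\log^2x]\le C$.

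**Step 2.** Write $|v|=\|v\|/\sqrt d$, and measure distances in this norm. Draw $x_1,\dots,x_d$ independently from $\mu_b$. Put $u=(\log x_i)_{i\le d}$, and let $\bar u$ be the average of its coordinates. By the Chebyshev and Markov inequalities, there is an absolute constant $S$ such that, for large $d$, the event
$$|\bar u-m_b|\le g/20,\qquad|u|\le S$$
has probability at least $9/10$. Let $\pi_b$ be the law of $u$ conditioned on this event.

Choose an absolute constant $R\ge g+2S+10S^2/g$. Place a left anchor at $(m_0-R)\mathbf 1$ and a right anchor at $(m_0+R+g/2)\mathbf 1$. Place the other $K-2$ anchors further along the same line, at spacing $2R$.

The distance from $u$ to a point $t\mathbf 1$ lies between $|\bar u-t|$ and $|\bar u-t|+S^2/(2|\bar u-t|)$. For an anchor, $|\bar u-t|\ge R-g$, so the last term is at most $g/20$. The distances to the first two anchors are thus within $g/10$ of the following values.

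| Free arm | Left anchor | Right anchor |
|---|---|---|
| in the support of $\pi_0$ | $R$ | $R+g/2$ |
| in the support of $\pi_1$ | $R+g$ | $R-g/2$ |

Any two free arms are within $2S\le R-g$, and any two anchors are at least $2R$ apart. If all free arms come from $\pi_0$, they form a cluster with the left anchor. If one comes from $\pi_1$, they form a cluster with the right anchor. In both cases the other anchors are singletons, and the Euclidean gap is at least $0.3g\sqrt d\ge c\sqrt d=\Delta$.

Translate all parameters by $(R+\log\sigma^2)\mathbf 1$. Every coordinate is now at least $\log\sigma^2$. Let $\Theta=[\log\sigma^2,R']^d$, with $R'$ large enough to contain them all. The negative Hessian of the log-likelihood is $\operatorname{diag}(e^{\rho_i})\succeq\sigma^2I$. The other assumptions hold because $\Theta$ is compact and Poisson laws have all moments.

**Step 3.** Put $n_*=(4e^{R+1}\sigma^2L)^{-1}$ and $n=\lfloor n_*\rfloor$. The coordinate sums of $n$ samples are a sufficient statistic. Before conditioning, they are independent Poisson variables with random means $n\sigma^2e^Rx_i\le\Lambda:=L/(4e)$.

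Expand the Poisson probabilities in powers of the mean. The terms of degree at most $L$ cancel between the two laws, and moments of degree $k$ differ by at most $\Lambda^k$. For one coordinate, the total variation is therefore at most
$$\sum_{j,l\ge0:\ j+l>L}\frac{\Lambda^{j+l}}{j!\,l!}=\sum_{k>L}\frac{(2\Lambda)^k}{k!}\le\sum_{k>L}\Big(\frac{2e\Lambda}k\Big)^k\le2^{-L}\le d^{-2}.$$
We add this over the $d$ coordinates and allow $1/10$ for each conditioning. The first $n$ samples under $\pi_0$ and $\pi_1$ are then within $1/d+1/5\le1/4$ in total variation.

Lemma 3 with $J=n$ gives $\mathbb E[N_m]\ge(n+1)/4\ge n_*/4$ for each free arm. Since $\Delta^2=c^2d$ and $L\le C\log d$, summing over the free arms proves the theorem. ∎

## Appendix F. Proof of Lemma 4

Use arms $\mathcal N(\theta_m,\sigma^{-2}I)$ with anchors at $k\Delta e_1$, $0\le k<K$. Put each of the $M'=M-K$ free arms at $0$ or $\Delta e_1$, independently and uniformly. The gap is $\Delta$, and the clustering determines all these choices. We may assume that $\mathbb E[\tau]<\infty$.

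The likelihood factorizes over the arms, so the choices remain independent given the transcript. Let $\varepsilon_m\le1/2$ be the posterior probability of the less likely position of arm $m$. Put $\phi(x)=(1-2x)\log\frac{1-x}x$. Given the transcript, the log-likelihood ratio of the true position against the other has mean $\phi(\varepsilon_m)$. Wald's identity gives
$$\tfrac12\sigma^2\Delta^2\,\mathbb E[N_m]=\mathbb E[\phi(\varepsilon_m)].$$

The conditional error probability is at least $1-\prod_m(1-\varepsilon_m)$. By Markov's inequality, this is at most $2\delta$ with probability at least $1/2$. On that event, $\sum_m\varepsilon_m\le-\log(1-2\delta)\le3\delta$.

The function $\phi$ is nonnegative, convex and decreasing on $(0,1/2]$, and $\phi(x)\ge\log\frac1{2.4x}$ [19]. Therefore
$$\sigma^2\Delta^2\,\mathbb E[\tau]\ge M'\phi\Big(\frac{3\delta}{M'}\Big)\ge M'\log\frac{M'}{7.2\,\delta}\ge\frac{M'}3\log\frac{M'}\delta,$$
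where the last step uses $M'/\delta\ge20$. ∎

## Appendix G. Proof of Lemma 5

Let $\theta$ be the true parameter, and put $a=bs\ge5$. Let $E$ be the event that some $\rho\in\Theta$ with $\|\rho-\theta\|>r$ has $L_j(\rho)\ge L_j(\theta)$ in at least $h$ blocks. Outside $E$, the point $\theta$ is a winner and every winner is within $r$ of it. It suffices to show that $\mathbb P[E]\le\alpha$.

**Reduction to hyperplanes.** Let $U$ be a $1$-net of the unit sphere with $|U|\le3^d$. Every unit vector $v$ has $\langle u,v\rangle\ge1/2$ for some $u\in U$. For $u\in U$, define
$$\Pi_u=\{\rho\in\Theta:\langle u,\rho-\theta\rangle=r/3\},\qquad C_{j,u}=\{\rho\in\Pi_u:L_j(\rho)-L_j(\theta)\ge a\}.$$
These are compact convex subsets of an affine space of dimension $d-1$. A likelihood ratio has mean at most one, so $\mathbb P[\rho\in C_{j,u}]\le e^{-a}$ for each fixed $\rho$.

Suppose that $E$ occurs. By concavity, we may move its witness toward $\theta$ until it equals $\theta+rv$ with $\|v\|=1$. Choose $u\in U$ with $\langle u,v\rangle\ge1/2$, and put $t=1/(3\langle u,v\rangle)\in[\frac13,\frac23]$. Then $\theta+trv\in\Pi_u$. In each of the $h$ blocks, strong concavity gives
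$$L_j(\theta+trv)\ge L_j(\theta)+\tfrac12b\sigma^2r^2\,t(1-t)\ge L_j(\theta)+a.$$
Thus $h$ of the sets $C_{j,u}$ have a common point.

**Compression.** Let $x$ be the lexicographic minimum of the intersection of these $h$ sets. The points of $\Pi_u$ that strictly precede $x$ form a convex set $B$, which misses the intersection. By Helly's theorem in dimension $d-1$, some subfamily of at most $d$ of these $h+1$ sets has empty intersection. This subfamily must include $B$.

Hence there is a set $I$ of $d-1$ of the $h$ blocks such that $x$ is the lexicographic minimum of $\Pi_u\cap\bigcap_{j\in I}C_{j,u}$. For $d=1$ this holds trivially, since $\Pi_u$ is a single point. The point $x$ also belongs to $C_{j,u}$ for every $j$ in the set $I'$ of the remaining $q$ blocks.

**Union bound.** Fix $u$ and disjoint sets $I,I'$ of sizes $d-1$ and $q$. The lexicographic minimum determined by $I$, when it exists, is independent of the blocks in $I'$. It lies in all their sets with probability at most $e^{-qa}$. There are at most $3^{2h-1}$ pairs $(I,I')$. Using $9e^{-a/2}\le1$ and $qa\ge7d+2\log(1/\alpha)$, we obtain
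$$\mathbb P[E]\le3^{3d+2q-3}e^{-qa}\le27^de^{-qa/2}\le\alpha.$$

**Sample count.** We have $b\le1+5/s$ and $b(q-1)\le(7d+2\log(1/\alpha))/s$. The number of samples is therefore
$$b(2d-1)+2b(q-1)\le2d-1+\frac{24d+4\log(1/\alpha)}s,$$
which is the stated bound. ∎

## Appendix H. Proof of Theorem 3

Call phase $i$ *good* if all $M$ estimates are within $r_i$ of their parameters. By Lemma 5, a phase that is run fails to be good with probability at most $\delta_i$.

If TBC stops in a good phase, then (S) applied to $\hat{\boldsymbol\theta}$ shows that its output is correct. The error probability is therefore at most $\sum_i\delta_i\le\delta$.

By (S) applied to $\boldsymbol\theta$, TBC stops in any good phase with $8r_i<\Delta(\boldsymbol\theta)$. Since $r_i\to0$ and $\delta_i\to0$, it stops almost surely whenever the gap is positive. So TBC is $\delta$-PC.

Now let $\Delta(\boldsymbol\theta)\ge\Delta$. Then $8r_i<\Delta(\boldsymbol\theta)$ for all $i$, so phase $i\ge1$ is reached with probability at most $\delta_{i-1}=4\delta\,8^{-i}$. By Lemma 5, phase $i$ uses at most
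$$n_i=2d-1+C\,4^i\,\frac{d+\log(M/\delta)+i}{\sigma^2\Delta^2}$$
pulls per arm. Since $\sum_i(1+i)2^{-i}$ converges,
$$\mathbb E_{\boldsymbol\theta}[\tau]\le M\Big(n_0+\sum_{i\ge1}\delta_{i-1}n_i\Big)\le(1+\delta)M(2d-1)+CM\,\frac{d+\log(M/\delta)}{\sigma^2\Delta^2}.\qquad∎$$
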